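\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conp}{\overset{P}{\to}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\title{Why Does PCA Break Down for Rough Functional Data?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal components of functional data can be badly inconsistent when the curves are rough. Kutta, D\"ornemann and Kokoszka explained this by a phase transition, which they derived from deep results in random matrix theory and generic chaining. We give a short proof that works directly in infinite dimensions and quotes nothing from either field. Its only non-elementary input is the Sudakov--Fernique inequality. A single minimization formula describes each leading empirical eigenvalue on both sides of the transition, and the eigenfunction limits follow by differentiation. The proof also covers spikes exactly at the threshold. Moreover, it shows that the compact support assumption in the subcritical case is unnecessary, as those authors conjectured.
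\end{abstract}

\section{Introduction}

In functional data analysis every observation is a curve, such as one year of temperatures or of river flow. To obtain a manageable summary, one usually projects the curves on the first few eigenfunctions of their empirical covariance operator. This is functional principal component analysis (FPCA). It is reliable when the variance of the data sits in few directions compared with the sample size $N$. For rough curves this may fail. \citet{KDK} therefore studied a Gaussian model with finitely many large eigenvalues, the spikes, followed by a slowly decaying bulk $b(1/N),b(2/N),\ldots$ They found a threshold that a spike must exceed for FPCA to detect it.

\medskip
\noindent\textbf{Example 1}
Take $b=\one_{[0,1]}$ and a single spike $s>1$. The threshold is $2$. For all $s<2$, the first empirical eigenvalue tends to $4$, and the angle between the first eigenfunction and its estimate tends to $90^\circ$. For $s=3$, the limits are $4.5$ and $45^\circ$.

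\medskip
\noindent\textbf{Example 2}
Take $b(x)=e^{-x}$. There is again a threshold, but the covariance now has infinite rank. For such bulk functions, \citet{KDK} left the limiting angle of $90^\circ$ below the threshold as a conjecture.

\medskip
\noindent\textbf{Interpretation}
Example 1 is the classical spiked model of random matrix theory (RMT), whereas Example 2 falls outside that framework. The original proof bridges the gap by truncation. It keeps $\lfloor\gamma N\rfloor$ coordinates, imports the phase transition for matrices of that size, bounds the discarded part by chaining, and lets first $N$ and then $\gamma$ tend to infinity. The transition itself thus comes from the imported theorems, whose proofs are long.

\medskip
\noindent\textbf{Main contributions}
We prove both halves of the main result of \citet{KDK}, their Theorems 2.3 and 2.4, from textbook facts. Writing $\lambda_n$ and $\hat\lambda_n$ for the population and empirical eigenvalues, we show that
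\[
\hat\lambda_k=\inf_{y>\lambda_k}\;y\Big(1+\frac1N\sum_{n\ge k}\frac{\lambda_n}{y-\lambda_n}\Big)+o_P(1).
\]
\textit{In the limit, the phase transition is the point at which the constraint on $y$ becomes binding.} The proof does not distinguish between the two regimes. It needs no limiting spectral distribution, local law, exponential concentration inequality or eigenvector perturbation bound. Two of the original assumptions turn out to be superfluous, which settles the conjecture in Example 2.

\medskip
\noindent\textbf{Organization of the paper}
Section \ref{sec:main} states the results and relates them to earlier work. Complete proofs are in Section \ref{sec:proofs} of the Supplement. Section \ref{sec:back} lists the standard facts on which they rely.

\section{Main results}\label{sec:main}

We fix notation in Section \ref{sec:not}, recall the model in Section \ref{sec:model}, and state the theorems in Section \ref{sec:phase}.

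\subsection{Definitions and notations}\label{sec:not}

The inner product of $L^2([0,1])$ is $\langle\cdot,\cdot\rangle$, and $f\otimes f$ is the operator $h\mapsto\langle f,h\rangle f$. We write $|v|$ for the Euclidean norm of a vector and $\delta_{nj}$ for the Kronecker symbol. For a symmetric matrix $H$, the operator norm is $\|H\|$ and the $k$th largest eigenvalue, counted with multiplicity, is $\mu_k(H)$. Limits refer to $N\to\infty$ unless we say otherwise, and dependence on $N$ is mostly suppressed.

\subsection{The model for rough functional data}\label{sec:model}

Fix an orthonormal basis $(e_n)_{n\ge1}$ of $L^2([0,1])$, a \textit{bulk function} $b:[0,\infty)\to[0,\infty)$ and \textit{spikes} $s_1>\cdots>s_K>b(0)$. The covariance operator of the data $X_1,\ldots,X_N$ is
\begin{equation}\label{e:model}
C=\sum_{n\ge1}\lambda_n\,e_n\otimes e_n,\qquad
\lambda_n=\begin{cases}s_n,& n\le K,\\ b\big((n-K)/N\big),& n>K.\end{cases}
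\end{equation}
It is estimated by $\widehat C=N^{-1}\sum_{i=1}^N X_i\otimes X_i$, which has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and corresponding orthonormal eigenfunctions $\hat e_1,\hat e_2,\ldots$

\begin{rem}
We comment on the existing routes to a phase transition in this model.
\begin{itemize}[leftmargin=*]
\item[1)] In finite dimensions, the transition is due to \citet{BBP}, \citet{BS} and \citet{Paul}; see \citet{BY} for a general bulk. \citet{KDK} use the version of \citet{DY}, which rests on local laws. Their truncation error is controlled by the concentration bounds of \citet{KL} and \citet{CS}.
\item[2)] \citet{BCSH} obtain phase transitions for very general Gaussian matrices by comparison with operators from free probability. Their error bounds involve the logarithm of the dimension, so they do not apply directly to \eqref{e:model}.
\item[3)] Closest in spirit to this paper is \citet{Han}, who studies the operator norm of $\widehat C-C$ by dimension-free Gaussian min-max comparisons. His Remark 4 notes, with details omitted, that the method also recovers the transition of the first eigenvalue and eigenvector when the bulk is flat. Here we need a general bulk and every fixed index $k$.
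\end{itemize}
\end{rem}

\subsection{The phase transition in FPCA}\label{sec:phase}

\noindent\textbf{Preliminaries}
We keep the first two assumptions of \citet{KDK}.
\begin{enumerate}[label=(A-\arabic*)]
\item\label{a1} (Data) The $X_i$ are i.i.d.\ centered Gaussian elements of $L^2([0,1])$ with covariance \eqref{e:model}.
\item\label{a2} (Bulk) The function $b$ is non-increasing, integrable and Lipschitz continuous at $0$, and $b(0)>0$.
\end{enumerate}
For $y>b(0)$, define
\[
\psi(y)=y\Big(1+\int_0^\infty\frac{b(x)}{y-b(x)}\,dx\Big),
\quad\text{so that}\quad
\psi'(y)=1-\int_0^\infty\Big(\frac{b(x)}{y-b(x)}\Big)^2dx .
\]
The last integral is continuous and strictly decreasing in $y$, and it vanishes as $y\to\infty$. It diverges as $y\downarrow b(0)$, by monotone convergence and because $b(0)-b(x)=O(x)$. Hence $\psi'$ has exactly one zero $s_*>b(0)$, where it changes from negative to positive. This is the critical threshold, denoted by $1/\xi(\infty)$ in \citet{KDK}. A spike above $s_*$ is called \textit{supercritical}, and $M\in\{0,\ldots,K\}$ is the number of such spikes.

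\medskip
\noindent\textbf{Mathematical results}
We begin with the components that FPCA cannot detect.

\begin{theo}\label{t:sub}
Assume \ref{a1} and \ref{a2}. For every fixed $k>M$,
\[
\hat\lambda_k\conp\psi(s_*)\qquad\text{and}\qquad\langle\hat e_k,e_k\rangle\conp0 .
\]
\end{theo}

This contains Theorem 2.3 of \citet{KDK}. There, the second limit is proved only for compactly supported $b$, and an additional assumption (A-3) excludes a spike equal to $s_*$. We turn to the supercritical components.

\begin{theo}\label{t:super}
Assume \ref{a1} and \ref{a2}. For $1\le k\le M$,
\[
\hat\lambda_k\conp\psi(s_k)\qquad\text{and}\qquad
\langle\hat e_k,e_k\rangle^2\conp\frac{s_k\psi'(s_k)}{\psi(s_k)} .
\]
\end{theo}

This is their Theorem 2.4, without (A-3) and with a misprint corrected. The statement printed there has $|\langle\hat e_k,e_k\rangle|$ in place of its square, while the accompanying proof computes the limit of the square. As the limit lies strictly between $0$ and $1$, the square cannot be omitted.

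Both theorems are consequences of the next proposition, in which the eigenvalues need not have the form \eqref{e:model}.

\begin{prop}\label{p:main}
Fix $k\ge1$ and $L>0$. For each $N$, let $X_1,\ldots,X_N$ be i.i.d.\ centered Gaussian with covariance $\sum_n\lambda_n\,e_n\otimes e_n$, where $L\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\sum_n\lambda_n\le LN$. Put
\[
\psi_{k,N}(y)=y\Big(1+\frac1N\sum_{n\ge k}\frac{\lambda_n}{y-\lambda_n}\Big),
\qquad
\theta_k=\inf_{y>\lambda_k}\psi_{k,N}(y).
\]
Then $\hat\lambda_k-\theta_k\conp0$.
\end{prop}

\noindent\textbf{Interpretation for FPCA}
Set $s_k=b(0)$ for $k>K$, so that $\lambda_k\to s_k$ for every fixed $k$ in the model \eqref{e:model}. Define
\begin{equation}\label{e:Psi}
\Psi(s)=\psi\big(\max\{s,s_*\}\big),\qquad s\in\R .
\end{equation}
This function is positive, and it is continuously differentiable because $\psi'(s_*)=0$. For $s\ge b(0)$, it equals $\inf_{y>s}\psi(y)$. We shall prove the two theorems in the joint form
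\begin{equation}\label{e:joint}
\hat\lambda_k\conp\Psi(s_k),\qquad
\langle\hat e_k,e_n\rangle^2\conp\delta_{kn}\,\frac{s_k\Psi'(s_k)}{\Psi(s_k)}
\qquad(k,n\text{ fixed}).
\end{equation}
Thus the limit of $\langle\hat e_k,e_k\rangle^2$ measures how strongly $\hat\lambda_k$ responds to a relative change in $\lambda_k$. Below the threshold it does not respond, and the eigenfunction is uninformative.

\medskip
\noindent\textbf{Proof techniques}
The argument has three parts.

\smallskip
\noindent 1) The upper bound on $\hat\lambda_k$ is one Gaussian comparison followed by the Cauchy--Schwarz inequality. The comparison is the classical one of Chevet and Gordon \citep{Gordon,DS}. Such arguments were applied to sample covariances by \citet{vH} and \citet{Han}, and to spectral edges of GUE sums by \citet{CY}.

\smallskip
\noindent 2) For the lower bound, take a real number $z>\hat\lambda_k$ in a gap of the spectrum, and let $1/y$ be the average of $1/(z-\hat\lambda_j)$ over $j\le N$. Leaving out one coordinate at a time gives $z\approx\psi_{k,N}(y)$. Since fewer than $k$ eigenvalues exceed $z$, the same calculation forces $y>\lambda_k$. So $y$ is admissible in the infimum defining $\theta_k$, and we never have to solve for it. The equation and its leave-one-out derivation go back to \citet{MP} and \citet{SB}; see \citet{SC} for its link to spectral edges and \citet{MS} for a dimension-free version. The part we have not seen elsewhere is the use of a gap and of this eigenvalue count to treat every $k$ and both regimes at once.

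\smallskip
\noindent 3) The eigenfunctions are handled by varying one population eigenvalue. Reading off eigenvectors from perturbed eigenvalues is a known device; for the top eigenvector, see Theorem 2.9 of \citet{BCSH}. We apply it to sums of leading eigenvalues.

\newpage
\appendix
\begin{center}\LARGE\textbf{Supplement}\end{center}

\section{Proofs and technical details}\label{sec:proofs}

We work with the $N\times N$ Gram matrix of the data. Expand $X_i=\sum_n\sqrt{\lambda_n}\,Z_{in}e_n$ with i.i.d.\ standard normal $Z_{in}$. The vectors $g_n=N^{-1/2}(Z_{1n},\ldots,Z_{Nn})^\top$ are then i.i.d.\ $\mathcal N(0,I/N)$. Define $A:L^2([0,1])\to\R^N$ by $Af=N^{-1/2}(\langle X_i,f\rangle)_{i\le N}$. Then $Ae_n=\sqrt{\lambda_n}\,g_n$, $\widehat C=A^*A$, and
\[
G:=AA^*=\sum_{n\ge1}\lambda_n\,g_ng_n^\top,\qquad
\hat\lambda_j=\mu_j(G)\quad(j\le N).
\]
The series converges absolutely almost surely, since $\E\sum_n\lambda_n|g_n|^2<\infty$.

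Sections \ref{sec:upper} and \ref{sec:lower} use only the hypotheses of Proposition \ref{p:main}. Under these, $0\le\theta_k\le\psi_{k,N}(2L)\le4L$.

\subsection{Analysis of the upper bound}\label{sec:upper}

\begin{lem}\label{l:upper}
For every $N$, we have $\E\,\hat\lambda_k^{1/2}\le\theta_k^{1/2}$.
\end{lem}

\begin{proof}
Fix $y>\lambda_k$ and an integer $p\ge k$. Let $u$ range over the unit sphere of $\R^N$, and let $w=(\sqrt{\lambda_n}\,v_n)_{n=k}^p$ with $|v|=1$. With independent standard Gaussian vectors $\zeta\in\R^N$ and $h=(h_n)_{n=k}^p$, consider
\[
U_{u,w}=\sqrt N\sum_{n=k}^p w_n\,g_n^\top u,\qquad
V_{u,w}=|w|\,\zeta^\top u+h^\top w .
\]
Expanding the squares gives
\begin{align*}
&\E(V_{u,w}-V_{u',w'})^2-\E(U_{u,w}-U_{u',w'})^2\\
&\qquad=(|w|-|w'|)^2+2(1-u^\top u')(|w||w'|-w^\top w')\ge0 .
\end{align*}
So $\E\sup U\le\E\sup V$ by the Sudakov--Fernique inequality \ref{b:SF}. By Cauchy--Schwarz,
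\[
V_{u,w}\le\Big(|\zeta|^2+\sum_{n=k}^p\frac{\lambda_nh_n^2}{y-\lambda_n}\Big)^{1/2}
\Big(|w|^2+\sum_{n=k}^p(y-\lambda_n)v_n^2\Big)^{1/2},
\]
and the second factor equals $\sqrt y$. Jensen's inequality now yields $\E\sup U\le(N\psi_{k,N}(y))^{1/2}$.

As $p\to\infty$, the variable $N^{-1/2}\sup U$ increases to the norm of $A$ restricted to $\{e_1,\ldots,e_{k-1}\}^\perp$. This norm is at least $\hat\lambda_k^{1/2}$ by the min-max principle \ref{b:var}. Apply monotone convergence and take the infimum over $y$.
\end{proof}

\subsection{Analysis of the lower bound}\label{sec:lower}

Fix $\eps>0$, and let $z=z_N$ be a deterministic real number. Let $\mathcal E$ be the event that $G$ has no eigenvalue in $(z-\eps,z+\eps)$. On $\mathcal E$, define
\[
R=(zI-G)^{-1},\qquad m=\frac1N\Tr R,\qquad Q_{nj}=g_n^\top Rg_j,
\]
and note that $|m|\le\|R\|\le1/\eps$.

\begin{lem}\label{l:loo}
Put $D_{nj}=(1-\lambda_nm)Q_{nj}-\delta_{nj}m$. Then $\E[\one_{\mathcal E}|D_{nj}|]\le cN^{-1/2}$ for all $n,j\ge1$, where $c$ depends only on $L$ and $\eps$.
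\end{lem}

\begin{proof}
The value of $c$ may change from line to line. The adjugate matrix $B=\adj(zI-G+\lambda_ng_ng_n^\top)$ is symmetric and is a function of $(g_i)_{i\ne n}$. Put $B_0=B/\|B\|$, with $B_0=0$ if $B=0$. Conditioning on $(g_i)_{i\ne n}$ and using \ref{b:mom}, we get
\begin{equation}\label{e:qf}
\E\Big(g_n^\top B_0g_j-\frac{\delta_{nj}}N\Tr B_0\Big)^2\le\frac2N .
\end{equation}
On $\mathcal E$, the Sherman--Morrison formula \ref{b:SM} gives
\[
T:=\frac{B}{\det(zI-G)}=(1+\lambda_nQ_{nn})R-\lambda_nRg_ng_n^\top R .
\]
Thus $T=\pm\|T\|B_0$ and $\|T\|\le c(1+|g_n|^2)$. Since $\E|g_n|^4\le3$, Cauchy--Schwarz and \eqref{e:qf} show that
\[
\Delta:=g_n^\top Tg_j-\frac{\delta_{nj}}N\Tr T
\qquad\text{satisfies}\qquad
\E[\one_{\mathcal E}|\Delta|]\le cN^{-1/2}.
\]
From the formula for $T$ we also read off
\[
g_n^\top Tg_j=Q_{nj},\qquad
\frac1N\Tr T=(1+\lambda_nQ_{nn})m-\frac{\lambda_n}N|Rg_n|^2 .
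\]
Hence $D_{nj}=(1-\lambda_nm)\Delta$ if $j\ne n$, and $D_{nj}=\Delta-\lambda_n|Rg_n|^2/N$ if $j=n$. In both cases the claim follows from $|m|\le\|R\|\le1/\eps$.
\end{proof}

\begin{lem}\label{l:lower}
For every $\eps>0$, we have $\PR\big(\hat\lambda_k\le\theta_k-(2k+1)\eps\big)\to0$.
\end{lem}

\begin{proof}
\textbf{Step 1: finding a gap.}
Consider the $k$ disjoint open intervals of radius $\eps$ centered at $\theta_k-2i\eps$, $i=1,\ldots,k$. If $\hat\lambda_k\le\theta_k-(2k+1)\eps$, they all lie to the right of $\hat\lambda_k$, so one of them contains no eigenvalue of $G$. By a union bound, it suffices to show that, for any deterministic $z\le\theta_k-2\eps$, the event
\[
\mathcal F=\mathcal E\cap\{\hat\lambda_k<z\}
\]
has probability tending to zero. We argue on $\mathcal F$, and write $o_P(1)$ for terms that tend to zero in probability once they are set to zero off $\mathcal F$.

For $k\le j\le N$ we have $0<z-\hat\lambda_j\le4L$. So $N-k+1$ eigenvalues of $R$ are at least $1/(4L)$, and the remaining ones are at least $-1/\eps$. For large $N$, it follows that $y:=1/m\in(0,5L]$. The definition of $D_{nj}$ becomes
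\begin{equation}\label{e:key}
(y-\lambda_n)Q_{nj}=\delta_{nj}+yD_{nj}.
\end{equation}

\noindent\textbf{Step 2: $y$ exceeds $\lambda_k$.}
There is a nonzero $a\in\R^k$ such that $\sum_{j\le k}a_jg_j$ is orthogonal to the first $k-1$ eigenvectors of $G$. On the orthogonal complement of those eigenvectors, $R$ is positive definite. Hence the largest eigenvalue $\rho$ of the matrix $(Q_{nj})_{n,j\le k}$ satisfies
\[
0\le\rho\le\frac1\eps\sum_{j\le k}|g_j|^2=\frac k\eps+o_P(1).
\]
Let $v$ be a unit eigenvector for $\rho$. By \eqref{e:key} and Lemma \ref{l:loo},
\[
\rho\,(y-\lambda_k)\ge\rho\sum_{n\le k}(y-\lambda_n)v_n^2
=\sum_{n,j\le k}v_n(y-\lambda_n)Q_{nj}v_j=1+o_P(1).
\]
After removing from $\mathcal F$ an event of vanishing probability, we therefore have $y-\lambda_k\ge\eps/(2k)$.

\smallskip
\noindent\textbf{Step 3: $z$ is close to $\psi_{k,N}(y)$.}
Taking the trace in $zR=I+GR$ gives $zm=1+N^{-1}\sum_n\lambda_nQ_{nn}$. Multiply by $y$ and insert \eqref{e:key} for $n\ge k$:
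\[
z=\psi_{k,N}(y)+\frac yN\sum_{n<k}\lambda_nQ_{nn}
+\frac{y^2}N\sum_{n\ge k}\frac{\lambda_nD_{nn}}{y-\lambda_n}.
\]
The second term is $o_P(1)$, because $|Q_{nn}|\le|g_n|^2/\eps$. By Step 2, the third is bounded in absolute value by a constant times $N^{-1}\sum_n\lambda_n|D_{nn}|$. By Lemma \ref{l:loo}, the expectation of this sum on $\mathcal E$ is at most $cLN^{-1/2}$. Since $y>\lambda_k$, we obtain on $\mathcal F$
\[
\theta_k-2\eps\ge z=\psi_{k,N}(y)+o_P(1)\ge\theta_k+o_P(1).
\]
This forces $\PR(\mathcal F)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $W=\theta_k^{1/2}-\hat\lambda_k^{1/2}$. Its positive part $W_+$ is bounded by $2\sqrt L$ and tends to zero in probability by Lemma \ref{l:lower}. By Lemma \ref{l:upper}, $\E W\ge0$. Therefore
\[
\E|W|=2\,\E W_+-\E W\le2\,\E W_+\to0 .
\]
As $\theta_k$ is bounded, $\hat\lambda_k-\theta_k\conp0$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:sub} and \ref{t:super}}

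We now assume \ref{a1} and \ref{a2} and prove \eqref{e:joint}. This gives both theorems: by \eqref{e:Psi}, $\Psi=\psi$ on $(s_*,\infty)$, while $\Psi=\psi(s_*)$ and $\Psi'=0$ on $(-\infty,s_*]$.

\subsubsection{Analysis of eigenvalues}

The first limit in \eqref{e:joint} is the case $t=0$ of the following lemma.

\begin{lem}\label{l:limit}
For each fixed $n$ there is $t_0>0$ such that, for all fixed $|t|<t_0$ and $k\ge1$,
\[
\mu_k(G+t\,g_ng_n^\top)\conp\Psi(s_k+t\delta_{kn}).
\]
\end{lem}

\begin{proof}
Adding $t\,g_ng_n^\top$ to $G$ replaces $\lambda_n$ by $\lambda_n+t$, which is positive for $|t|<b(0)$ and large $N$. Let $(\tilde\lambda_j)$ be the new sequence in non-increasing order, and put $s=\lim_N\tilde\lambda_k\ge b(0)$. For small $|t|$ we have $\Psi(s)=\Psi(s_k+t\delta_{kn})$. Indeed, the $K$ spikes keep their ranks, so $s=s_k+t\delta_{kn}$ if $k\le K$. If $k>K$, both arguments are at most $b(0)+|t|<s_*$, where $\Psi$ is constant.

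The new sequence is bounded and has sum at most $Ks_1+|t|+N\int_0^\infty b(x)\,dx$. So Proposition \ref{p:main} applies to it. With $\psi_{k,N}$ and $\theta_k$ formed from $(\tilde\lambda_j)$, it remains to check that $\theta_k\to\Psi(s)$.

The function $f_y(\lambda)=y\lambda/(y-\lambda)$, $0\le\lambda<y$, is increasing in $\lambda$ and non-increasing in $y$, and
\[
\psi_{k,N}(y)=y+\frac1N\sum_{j\ge k}f_y(\tilde\lambda_j),\qquad
\psi(y)=y+\int_0^\infty f_y(b(x))\,dx .
\]
Fix $\eta>0$ and take $N$ so large that $|\tilde\lambda_k-s|\le\eta/2$. For $y\ge s+\eta$, the sum above differs from $\sum_{j\ge1}f_y(b(j/N))$ by a bounded number of terms, each at most $f_{s+\eta}(s+\eta/2)$. By monotonicity, $N^{-1}\sum_{j\ge1}f_y(b(j/N))$ is within $f_y(b(0))/N$ of the integral. Hence $\psi_{k,N}\to\psi$ uniformly on $[s+\eta,\infty)$.

Moreover, $\psi_{k,N}(y+2\eta)\le\psi_{k,N}(y)+2\eta$ for all $y>\tilde\lambda_k$, which gives
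\[
\theta_k\le\inf_{y\ge s+\eta}\psi_{k,N}(y)\le\theta_k+2\eta .
\]
The middle term converges to $\Psi(s+\eta)$. Letting $\eta\downarrow0$ proves $\theta_k\to\Psi(s)$.
\end{proof}

\subsubsection{Analysis of eigenfunctions}

\begin{proof}[Proof of the second limit in \eqref{e:joint}]
Fix $k$ and $n$. For large $N$ we have $\lambda_k>0$ and $k\le N$, so $\hat\lambda_k>0$ almost surely. The vectors $u_j=\hat\lambda_j^{-1/2}A\hat e_j$, $j\le k$, are then orthonormal, with $Gu_j=\hat\lambda_ju_j$ and $A^*u_j=\hat\lambda_j^{1/2}\hat e_j$. Pairing the last identity with $e_n$ gives
\begin{equation}\label{e:dual}
\hat\lambda_k\,\langle\hat e_k,e_n\rangle^2=\lambda_n\,(u_k^\top g_n)^2 .
\end{equation}
For $0\le r\le k$, put $S_r=\sum_{j\le r}(u_j^\top g_n)^2$. Apply Ky Fan's inequality \ref{b:var} to $G+t\,g_ng_n^\top$ and $u_1,\ldots,u_r$, and then Lemma \ref{l:limit}. For every fixed $|t|<t_0$, this yields
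\begin{align*}
tS_r&\le\sum_{j\le r}\big[\mu_j(G+t\,g_ng_n^\top)-\mu_j(G)\big]\\
&=\one\{n\le r\}\,\big[\Psi(s_n+t)-\Psi(s_n)\big]+o_P(1).
\end{align*}
Dividing by $t$ gives an upper bound on $S_r$ when $t>0$ and a lower bound when $t<0$. Since $\Psi$ is differentiable, letting $t\to0$ from both sides shows that
\[
S_r\conp\one\{n\le r\}\,\Psi'(s_n).
\]
Consequently $(u_k^\top g_n)^2=S_k-S_{k-1}\conp\delta_{kn}\Psi'(s_k)$. Insert this in \eqref{e:dual}, and use $\lambda_n\to s_n$ and $\hat\lambda_k\conp\Psi(s_k)>0$.
\end{proof}

\section{Background results}\label{sec:back}

For reference, we state the standard facts used above.

\begin{enumerate}[label=(B-\arabic*)]
\item\label{b:SF} (Sudakov--Fernique inequality; \citealp[Theorem 7.2.11]{Ver})
Let $U$ and $V$ be centered Gaussian processes with continuous paths on a compact metric space. If $\E(U_a-U_{a'})^2\le\E(V_a-V_{a'})^2$ for all $a,a'$, then $\E\sup U\le\E\sup V$.

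\item\label{b:var} (Min-max principle and Ky Fan's inequality)
The $k$th largest eigenvalue of a positive semidefinite compact operator $H$ is at most the supremum of $\langle Hf,f\rangle$ over the unit vectors of any closed subspace of codimension $k-1$. For a symmetric matrix $H$ and orthonormal vectors $u_1,\ldots,u_r$, we have $\sum_{j\le r}u_j^\top Hu_j\le\sum_{j\le r}\mu_j(H)$.

\item\label{b:SM} (Sherman--Morrison formula)
For an invertible matrix $H$, a vector $g$ and $\lambda\in\R$,
\[
\frac{\adj(H+\lambda gg^\top)}{\det H}
=(1+\lambda g^\top H^{-1}g)H^{-1}-\lambda H^{-1}gg^\top H^{-1}.
\]
This is the usual formula for $(H+\lambda gg^\top)^{-1}$, multiplied by the factor $\det(H+\lambda gg^\top)/\det H=1+\lambda g^\top H^{-1}g$. By continuity in $\lambda$, it also holds when that factor vanishes.

\item\label{b:mom} (Gaussian second moments)
Let $g\sim\mathcal N(0,I/N)$ in $\R^N$. For a deterministic vector $v$ and a deterministic symmetric matrix $H$ with $\|H\|\le1$,
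\[
\E\Big(g^\top Hg-\frac{\Tr H}N\Big)^2=\frac{2\Tr H^2}{N^2}\le\frac2N,
\qquad
\E(g^\top Hv)^2\le\frac{|v|^2}N .
\]
In particular, $\E|g|^2=1$, $\E|g|^4\le3$ and $|g|^2\conp1$.
\end{enumerate}

\end{document}
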